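# The IO Cost of the Optimal Leading Coefficient for Strassen-like Algorithms with Short Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods lower the leading coefficient of a Strassen-like algorithm while keeping its products. Those of Cenk and Hasan and of Beniamini and Schwartz pay for this with more IO. In 2022, Wu, Jiang, Shao and Xu avoided the loss for a $\langle3,3,3;23\rangle$-algorithm by their Algebra Decomposition method.

We show that the loss cannot always be avoided, and we characterize it. Take a square bilinear algorithm with linearly independent products, in which each of the three coefficient matrices has two or three dependent rows. Allow every program that forms its $N$ recursive products with arbitrary linear encoding and decoding, including recomputation. The least leading coefficient is an integer $\lambda\in\{2,3,4,5\}$. For fast memory of size $M$ and matrix size tending to infinity, the least total number of arithmetic and IO operations is $(\lambda+M^{1-\sigma+o(1)})N$. Here $\sigma$ is the best exponent that Algebra Decomposition can approach.

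For the symmetrized $\langle3,2,3;15\rangle$-algorithm of Hopcroft and Kerr, $\lambda=5$, and we determine $\sigma\approx1.3467$ exactly. Coefficient 5 therefore requires $\Omega(NM^{-0.347})$ IO operations, whereas plain recursion uses $O(NM^{-0.405})$.

## 1 Introduction

Since Strassen [2], fast matrix multiplication algorithms have been built by applying a small bilinear algorithm recursively. An $\langle n_0,n_0,n_0;t\rangle$-algorithm multiplies matrices of size $n=n_0^k$ with $N=t^k=n^{\omega_0}$ products.

With the products fixed, two costs remain to be minimized. One is the coefficient of $N$ in the arithmetic complexity. The other is the IO complexity, the number of transfers between slow memory and a fast memory of size $M$. Plain recursion makes $O(NM^{1-\omega_0/2})$ transfers. We ask how many are needed when the leading coefficient is as small as possible.

### 1.1 Previous Research

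Cenk and Hasan [3] and Karstadt and Schwartz [4] reached coefficient 5 for Strassen's algorithm, the latter with no loss in IO. Beniamini and Schwartz [5] reached coefficient 2 for several algorithms, with more IO than plain recursion. Alman and Yu [6] reduced the coefficient for large base cases.

Wu, Jiang, Shao and Xu [1] single out a block of $p$ products that needs only $r$ inputs on each side and $r$ outputs. Their leading coefficient depends only on this block, and their leading IO term is $O(NM^{1-\log_rp})$. A block with $p=8$ and $r=4$ gives coefficient 2 and leading IO term $O(NM^{-1/2})$ for a symmetrized $\langle3,3,3;23\rangle$-algorithm. For their other examples they keep the IO order of plain recursion, and the coefficient contains a slowly decaying function of $M$.

The earlier lower bounds we know treat the two costs separately. Arithmetic bounds come from counting distinct rows and from transposition [4, 5, 7]. For one recursive step, Sidebottom [7] observes that this count is attained exactly when all rows can be generated from a basis of rows by two-term combinations.

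On the IO side, Ballard, Demmel, Holtz and Schwartz [8] proved the bound $\Omega(NM^{1-\omega_0/2})$ for the recursive computation graph. Bilardi and De Stefani [9] allowed recomputation in Strassen's graph. The rank expansion method [10, 11] allows arbitrary linear circuits, but it does not take their size into account.

### 1.2 Our Contribution

Let $U,V,W$ be the $t\times n_0^2$ encoding and decoding matrices of an algorithm over a field, with no zero rows. We assume:

> **(H)** The $t$ products are linearly independent bilinear forms, and each of $U,V,W$ has a linearly dependent set of two or three rows.

For $X\in\{U,V,W\}$, put $\varepsilon_X=0$ if $X$ has two proportional rows, and $\varepsilon_X=1$ otherwise. Let
$$\lambda=2+\varepsilon_U+\varepsilon_V+\varepsilon_W .$$
Let $\sigma$ be the supremum of $\log_rp$ over the blocks that give coefficient $\lambda$, taken in all Kronecker powers of the algorithm (Definition 2).

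An *implementation* is any program that forms the $N$ products by linear encoding and combines them by linear decoding (Definition 1). We write AR and IO for its two costs.

**Theorem 1.** *Assume (H), and let $\eta>0$. There are constants $\kappa,\delta>0$ such that the following hold for all $k\ge1$ and $M\ge3$.*

*(a) Every implementation satisfies $\mathrm{AR}\ge\lambda N-4n^2$ and*
$$\mathrm{AR}+\mathrm{IO}\ \ge\ \lambda N+\kappa NM^{1-\sigma-\eta}-4n^2-M .$$

*(b) Algebra Decomposition with a suitable block gives*
$$\mathrm{AR}\le\lambda N+O(N^{1-\delta}),\qquad \mathrm{IO}=O(NM^{1-\sigma+\eta}+N^{1-\delta}).$$

*All constants depend only on the algorithm and on $\eta$.*

Part (b) is the method of [1]. Part (a) says that, at the optimal coefficient, no other method has a better exponent of $M$. In particular, for fixed large $M$ and $n\to\infty$, the optimal coefficient costs polynomially more IO than plain recursion exactly when $\sigma<\omega_0/2$.

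This happens for a classical algorithm. Let $\mathcal H$ be the $\langle18,18,18;3375\rangle$-algorithm obtained by symmetrizing the $\langle3,2,3;15\rangle$-algorithm of Hopcroft and Kerr [13], written out in Section 5. It has $\omega_0/2\approx1.4054$.

**Theorem 2.** *Over every field, $\mathcal H$ satisfies (H) and has $\lambda=5$ and*
$$\sigma=\frac{3\rho}{\rho+2}\approx1.3467,$$
*where $\rho\approx1.62911$ is the solution of $6+9(3/2)^{\rho/2}=6^\rho$. For $3\le M\le n^2$, it also has an implementation with*
$$\mathrm{AR}\le(5+O(M^{-0.338}))N,\qquad \mathrm{IO}=O(NM^{1-\omega_0/2}).$$

**Table 1.** Symmetrized $\langle3,2,3;15\rangle$-algorithms, for fixed large $M$ and $n\to\infty$.

| Method | Leading coefficient | IO complexity |
|---|---|---|
| Plain recursion | $15.06$ | $O(NM^{-0.405})$ |
| Karstadt–Schwartz | $7.94$ | $O(NM^{-0.405})$ |
| Wu–Jiang–Shao–Xu | $5.62+1.73M^{-0.01}-3.23M^{-0.405}$ | $O(NM^{-0.405})$ |
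| $\mathcal H$, Theorem 2 | $5+O(M^{-0.338})$ | $O(NM^{-0.405})$ |
| $\mathcal H$, Theorem 1(b) | $5$ | $O(NM^{-0.346})$ |
| $\mathcal H$, Theorem 1(a) | if $5$ | then $\Omega(NM^{-0.347})$ |
| $\mathcal H$, Theorem 1(a) | at least $5+\Omega(M^{-0.347})$ | if $O(NM^{-0.405})$ |

The first three rows are taken from [1, Table 2]. They concern an algorithm with the same parameters as ours, and we have not checked whether the two are equivalent. We do not optimize hidden constants. Our lower bounds concern programs that use the given products, not matrix multiplication in general.

The main difficulty in Theorem 1(a) is that a program can prepare a few auxiliary linear forms and obtain many factors as their pairwise combinations. Lemma 4 shows that this gains almost nothing, whatever the recursion depth.

### 1.3 Organization

Section 2 gives the definitions and the algebraic lemmas. Section 3 describes the algorithm for Theorem 1(b). Section 4 proves the lower bounds of Theorem 1(a). Section 5 treats the example $\mathcal H$.

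## 2 Preliminary

For a word $x\in[t]^k$, let $X_x=X_{x_1}\otimes\dots\otimes X_{x_k}$ be the corresponding row of $X^{\otimes k}$. Then
$$AB=\sum_{x\in[t]^k}U_x(A)\,V_x(B)\,W_x .\tag{1}$$
Under (H), the $N$ products in (1) are linearly independent, so their coefficients $W_x$ are unique.

**Definition 1.** An *implementation* is a straight-line program that starts with $A,B$ in slow memory and ends with $AB$ there. Slow memory is unlimited, and fast memory has $M$ cells. Values are of three sorts: linear forms in $A$, linear forms in $B$, and linear combinations of products.

A load or a store costs one IO operation. The following operations take place in fast memory.

- Copying a value or multiplying it by a constant is free.
- An *addition* $\alpha y+\beta z$, for constants $\alpha,\beta$ and values $y,z$ of the same sort, costs one arithmetic operation.
- A *multiplication* of nonzero multiples of $U_x(A)$ and $V_x(B)$ costs one arithmetic operation.

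Any value, including a product, may be computed more than once.

**Definition 2.** A *block* is a nonempty set $S\subseteq[t]^m$, for some $m\ge1$. A subset of $S$ is a set of *seeds* for $X$ if $S$ can be ordered so that the row $X_x$ of every non-seed $x$ is

- a multiple of one earlier row, when $\varepsilon_X=0$;
- a linear combination of two earlier rows, when $\varepsilon_X=1$.

Let $r_X(S)$ be the least number of seeds. Put
$$r(S)=\max\{2,r_U(S),r_V(S),r_W(S)\},\qquad \sigma=\sup_S\frac{\log|S|}{\log r(S)} .$$

**Observation 1.** *Under (H), $1<\sigma\le2$.*

*Proof.* The seed rows span the rows of a block, and the products are independent. Hence $|S|\le r_U(S)r_V(S)$.

For the other inequality, let $S_X\subseteq[t]$ index a smallest dependent set of rows of $X$. The block $S=S_U\times S_V\times S_W$ has $r(S)\le\frac23|S|$. ∎

For the rest of this section, the $t$ rows of $X$ are nonzero and pairwise non-proportional. The same then holds for $X^{\otimes k}$.

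**Lemma 1.** *(i) If three rows of $X^{\otimes k}$ are dependent, their words agree outside one position.*

*(ii) If $y$ is not a multiple of a row of $X^{\otimes k}$, then at most $t^2$ words $x$ satisfy $X_x\in\operatorname{span}(y,X_{x'})$ for some $x'\ne x$.*

*Proof.* Consider $y=\alpha X_x+\beta X_{x'}$ with $\alpha\beta\neq0$ and $x_i\ne x'_i$. View $y$ as a matrix, with position $i$ against all other positions. If $x$ and $x'$ also differ elsewhere, this matrix has rank two. A row of $X^{\otimes k}$ gives a matrix of rank one, so (i) follows.

In (ii), $y$ has the form above. If $x_i=x'_i$, then $y$ has a row of $X$ as its tensor factor at position $i$. If $x_i\ne x'_i$, it does not: otherwise the two words would agree elsewhere, and $y$ would be a multiple of a row.

Thus $y$ determines the first position $i$ where $x$ and $x'$ differ. Given the pair $(x_i,x'_i)$, apply at position $i$ a functional that kills $X_{x'_i}$ but not $X_{x_i}$. The result determines $x$. ∎

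The proof of (i) also works when different positions carry different matrices.

Call a set of words a *circuit* if its rows are minimally dependent. The next lemma is a weak form of a result of Lovitz and Petrov [15]. We include a short proof.

**Lemma 2.** *A circuit $Z$ with at most $g$ words is non-constant in fewer than $gt^g$ positions.*

*Proof.* Each position defines a function $Z\to[t]$. If the claim fails, then $g$ positions define the same non-constant function $f$.

Fix $z\in Z$. For each $x\in Z$ with $f(x)\ne f(z)$, use a separate one of these positions to apply a functional that is $0$ on $X_{f(x)}$ and $1$ on $X_{f(z)}$. The dependency on $Z$ then gives a dependency on the proper subset $\{x:f(x)=f(z)\}$, a contradiction. ∎

**Lemma 3.** *Let $b=gt^g$. Every nonempty $Y\subseteq[t]^k$ has a subset $Y'$ in which any $g$ or fewer rows are independent, with*
$$|Y'|\ge|Y|/(1+t^2\ln|Y|)^b .$$

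*Proof.* Split $Y$ into classes, treating positions $1,\dots,k$ in turn. At each position, divide every current class into a *heavy* part, whose words carry a most frequent letter of that class, and a *light* part, containing the other words.

A light step multiplies the size of a class by at most $1-1/t$. So each nonempty final class has taken at most $t\ln|Y|$ light steps. Its words agree at all other positions.

We claim that every circuit $Z\subseteq Y$ has two words in one final class. Follow the splitting, taking the light part whenever it meets $Z$ and the heavy part otherwise. We arrive at a final class that meets $Z$. At every position where we took the light part, pass to the quotient by the row of the heavy letter.

A word of $Z$ outside the final class carries the heavy letter at one of these positions, so its row is killed. The rows of the final class remain nonzero. A single nonzero vector is independent, so the claim follows.

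Now join two words if they lie in the same final class and differ in fewer than $b$ positions. Every degree in this graph is at most $(1+t^2\ln|Y|)^b-1$. Choose an independent set $Y'$ of this graph greedily. By the claim and Lemma 2, it contains no circuit with at most $g$ words. ∎

**Lemma 4.** *For every $\eta>0$ there is $K=K(t,\eta)$ with the following property. For every $k$ and every finite set $D$ of vectors, at most $K|D|^{1+\eta}$ rows of $X^{\otimes k}$ lie in $\bigcup_{y,z\in D}\operatorname{span}(y,z)$.*

*Proof.* Let $Y$ be the set of words of these rows, which we may assume nonempty. Fix an integer $\ell>1/\eta$, and take $Y'$ from Lemma 3 with $g=4\ell+2$. We now use a girth argument of the kind known from linear circuit lower bounds [16].

At most $|D|$ rows are multiples of members of $D$. For every other word of $Y'$, draw an edge between two members of $D$ whose span contains its row. In this multigraph, a subgraph with at most $g$ edges has no more edges than vertices, because its rows are independent.

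Suppose there are $e>0$ edges. Take a subgraph of minimum degree $d\ge e/|D|$, and grow a breadth-first tree in it to depth $\ell$. At most one non-tree edge meets the vertices of depth less than $\ell$. Indeed, two such edges and the tree paths to their ends would form a subgraph with at most $g$ edges and with more edges than vertices.

Hence each vertex of depth less than $\ell$ has at least $d-2$ children, and $d\le2+|D|^{1/\ell}$. It follows that
$$\frac{|Y|}{(1+t^2\ln|Y|)^b}\le|Y'|\le4|D|^{1+1/\ell}.$$
Since $1/\ell<\eta$, the lemma follows. ∎

## 3 The Design of the Algorithm

We use the decomposition of [1]. To shorten the analysis, we compute all seeds in advance, which takes more slow memory than the schedule in [1].

Fix a block $S\subseteq[t]^m$ with $p=|S|>r=r(S)$. Enlarge the three seed sets to size exactly $r$. Let $L_X$ be the $p\times r$ matrix that expresses the rows of $S$ through the seed rows, as in Definition 2.

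Applying $L_X$ takes $\varepsilon_X(p-r)$ additions. Applying $L_W^T$ takes $(1+\varepsilon_W)(p-r)$ additions: go through $S$ backwards, and add the value at each non-seed to the one or two words from which it was derived.

Write $k=mq+k'$ with $0\le k'<m$. Cut a word into $q$ groups of $m$ letters and a remainder. Its *pattern* is obtained by replacing each group that lies in $S$ with a star. The words with a given pattern of $j$ stars form a copy of $S^j$. Its seeds are the $r^j$ words that have a seed at every star.

**Algorithm 1.**

1. Compute the forms of all $U$-seeds and $V$-seeds of all patterns.
2. For each pattern, with $j$ stars and seed vectors $y,z$, compute $(L_W^T)^{\otimes j}(L_U^{\otimes j}y\odot L_V^{\otimes j}z)$ by depth-first recursion on $j$. Here $\odot$ is the entrywise product.
3. Combine the results, using the rows of the $W$-seeds as coefficients.

The output is $AB$, by (1).

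*Proof of Theorem 1(b).* Delete the non-seed rows of $S$ from $X^{\otimes m}$ to obtain $X'$. This matrix has $\tau=t^m-p+r$ rows and still has full column rank. Steps 1 and 3 apply $X'^{\otimes q}\otimes X^{\otimes k'}$ or its transpose. Done one factor at a time, this takes $O(k\tau^q)=O(N^{1-\delta})$ arithmetic and IO operations, for some $\delta>0$.

In Step 2, the arithmetic cost of a pattern satisfies $f(0)=1$ and
$$f(j)=pf(j-1)+(\lambda-1)(p-r)r^{j-1}.$$
Thus $f(j)=\lambda p^j-(\lambda-1)r^j$.

The recursion uses $O(r^j)$ cells. Its IO cost $g(j)$ is at most $3r^j$ when it fits in fast memory. Otherwise $g(j)\le pg(j-1)+O(r^j)$. Hence
$$g(j)=O(p^jM^{1-\log_rp}+r^j).$$

Summing over patterns gives $\sum p^j=N$ and $\sum r^j=t^{k'}\tau^q$. It remains to choose $S$ with $\log_rp>\max\{1,\sigma-\eta\}$. ∎

## 4 Complexity

In this section we prove Theorem 1(a). Fix an implementation, and repeatedly delete instructions whose results are not used.

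### 4.1 Preliminary of Complexity

Draw each value as a wire from the place where it is created to the place where it is used. If it is used several times, insert a two-way *fork* just before each use except the last, and regard the fork as part of that instruction. Inputs come before the first instruction, and outputs come after the last.

Cutting at the multiplications leaves three linear networks, one for each of $U,V,W$. In the first two, label each wire by the coefficient vector of its linear form. In the third, label each wire by the vector of coefficients with which it enters the $n^2$ outputs, and reverse all wires.

In each network, labels now flow from $n^2$ sources to the multiplications. A *merge* is an addition in the $U$- or $V$-network, or a fork in the $W$-network. At a merge, the outgoing label is a linear combination of the two incoming labels. At every other internal vertex, each outgoing label is a multiple of the single incoming label.

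Call a word *simple* if its product is computed exactly once. Let $R$ be the number of other words, and let $N'$ be the number of multiplications. The coefficients in (1) are unique and nonzero, so every product is computed, and $N'\ge N+R$. For the same reason, the $W$-label at the multiplication of a simple word $x$ is a nonzero multiple of $W_x$.

### 4.2 Arithmetic Complexity

Counting the two ends of the wires in the $W$-network gives
$$\#\text{additions}=\#\text{forks}+N'-n^2 .$$
Therefore
$$\mathrm{AR}=2N'-n^2+\#\text{merges}.\tag{2}$$

Consider a network with $\varepsilon_X=1$. For each word $x$, choose one of its multiplications and trace backwards until a merge or a source is reached. In the $W$-network, do this only for simple words. Every label on the path is a nonzero multiple of $X_x$, so different words reach different vertices.

Call the merges reached in this way *principal*. There are at least $(\lambda-2)(N-n^2)-R$ of them. Let $E$ be the number of all other merges in the three networks. By (2),
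$$\Delta:=\mathrm{AR}-\lambda N+4n^2\ \ge\ R+E.\tag{3}$$
This proves the first assertion of Theorem 1(a).

### 4.3 IO Complexity

Call a merge *regular* if it is the principal merge of a simple word. An *event* is a load, a store, or a merge that is not regular. By (3), the number of events is at most
$$\mathrm{IO}+E+2R\le\mathrm{IO}+2\Delta .$$

We cut the program into segments as in Hong and Kung [12], but we count events instead of transfers. An instruction with its forks contains at most two events. So we can arrange that each segment has at most $2M$ events, and that each segment but the last has at least $M$.

**Lemma 5.** *A segment multiplies $O(M^{\sigma+2\eta})$ simple words.*

*Proof.* Let $S_0$ be the set of these words, and assume it is nonempty. We extend it to a block with few seeds.

Call a wire *crossing* if exactly one of its ends is in the segment. At most $2M$ crossing wires carry values in fast memory, since each is present at the start or at the end of the segment. At most two per IO operation carry values in slow memory. So there are at most $6M$ crossing wires.

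Fix a network $X$. Let $D$ consist of the nonzero labels of its crossing wires and of the outputs of its non-regular merges in the segment. Then $|D|\le8M$. Tracing backwards gives the following fact.

> $(*)$ Every nonzero label entering a vertex of the segment is a multiple of a member of $D$, or of the output of an upstream regular merge in the segment.

If $\varepsilon_X=0$, this network has no regular merges. Put $S_X=S_0$. By $(*)$, $r_X(S_X)\le8M$.

Suppose $\varepsilon_X=1$. Let $P$ be the set of words whose rows are multiples of members of $D$, so that $|P|\le8M$. Let $S_X$ consist of $P$ and the words that have a regular merge of this network in the segment. By $(*)$, $S_0\subseteq S_X$.

If a word has its regular merge inside the segment and its multiplication outside, the path between them contains a crossing wire. Hence $S_X\setminus S_0\subseteq P$.

Order $S_X$ with $P$ first and the other words in a topological order of their merges. Let $x\in S_X\setminus P$. Both labels entering its merge are nonzero, since otherwise $(*)$ would put $x$ in $P$. By $(*)$, one of the following holds.

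1. Both labels are multiples of earlier rows of $S_X$. Then $x$ need not be a seed.
2. Both are multiples of members of $D$. By Lemma 4, there are $O(M^{1+\eta})$ such words.
3. One is a multiple of an earlier row. The other is a multiple of a member of $D$ that is not a multiple of any row. By Lemma 1(ii), there are at most $8t^2M$ such words.

Taking $P$ and the words of cases 2 and 3 as seeds gives $r_X(S_X)=O(M^{1+\eta})$.

Finally, put $S=S_U\cup S_V\cup S_W$. For each $X$, the set $S\setminus S_X$ has at most $16M$ words, which we add to the seeds. Thus $r(S)=O(M^{1+\eta})$. By the definition of $\sigma$ and Observation 1,
$$|S_0|\le r(S)^\sigma=O(M^{\sigma+2\eta}).\qquad∎$$

*Proof of Theorem 1(a).* There are at most $(\mathrm{IO}+2\Delta+M)/M$ segments and at least $N-\Delta$ simple words. Lemma 5 gives
$$N=O\big(M^{\sigma-1+2\eta}(\mathrm{IO}+\Delta+M)\big).$$
Substitute the definition of $\Delta$, and replace $\eta$ by $\eta/2$. ∎

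## 5 Example

### 5.1 The Algorithm

We write the construction of Hopcroft and Kerr [13] in symmetric coordinates. For a $3\times2$ matrix $A$ and a $2\times3$ matrix $B$, put
$$a_i^1=A_{i1},\quad a_i^2=A_{i2},\quad a_i^3=-a_i^1-a_i^2,$$
$$b_i^1=-B_{2i},\quad b_i^2=B_{1i},\quad b_i^3=-b_i^1-b_i^2 .$$
Throughout, $(i,j,l)$ is an ordering of $\{1,2,3\}$. With $C=AB$, we have $a_p^ib_q^j-a_p^jb_q^i=\pm C_{pq}$.

The $6+3+6$ products are
$$d_{ij}=a_i^j\,b_i^l,\qquad e_{ij}=e_{ji}=(a_i^j+a_j^i)(b_i^j+b_j^i),$$
$$s_{ij}=(a_i^j+a_j^i+a_i^l)(b_i^j+b_j^i+b_j^l).$$
Expanding $s_{ij}=(a_j^i-a_i^i)(b_i^j-b_j^j)$ gives
$$\pm C_{ii}=d_{ij}-d_{il},\qquad \pm C_{ij}=s_{ij}-e_{ij}-d_{il}-d_{ji}.\tag{4}$$

In this section, $U,V,W$ are the matrices of these 15 products. As in [1], we symmetrize by [14]. Up to the order of columns,
$$\mathcal H=\langle U\otimes V\otimes W,\ V\otimes W\otimes U,\ W\otimes U\otimes V\rangle .$$

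Call $T_{ij}=\{e_{ij},s_{ij},s_{ji}\}$ a *triple*. We use the bases $a_i^j$ and $b_i^j$ with $i\ne j$. In these bases, $V$ is obtained from $U$ by the exchanges $d_{ij}\leftrightarrow d_{il}$ and $s_{ij}\leftrightarrow s_{ji}$, which preserve the triples.

**Hypothesis (H).** The products are independent. Indeed, $a_i^lb_j^l$ occurs only in $s_{ij}$. Among the remaining products, $a_i^jb_j^i$ occurs only in $e_{ij}$. The $d_{ij}$ are distinct monomials.

The tensors $U_x\otimes W_x$ are also independent. In a dependency, the coordinates $C_{ii}$ force the coefficients of the $d$-letters to vanish. The coordinates $C_{ij}$ then force the others to vanish. The same argument applies to $V_x\otimes W_x$, so the products of $\mathcal H$ are independent.

None of $U,V,W$ has proportional rows, and each triple is dependent in $W$. Hence $\mathcal H$ satisfies (H), with $\lambda=5$.

**Seeds.** The six letters $J=T_{12}\cup T_{13}$ are seeds for $U$. Differences within these triples give $a_1^3,a_2^3,a_1^2,a_3^2$. Then $e_{12}$ and $e_{13}$ give $a_2^1$ and $a_3^1$, and three more additions give $T_{23}$. By the exchange, $J$ is also a set of seeds for $V$. The twelve letters $d_{ij},s_{ij}$ are seeds for $W$.

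For a Cartesian product of blocks, the product of the seed sets is a set of seeds, as lexicographic order shows. In particular, the whole alphabet of $\mathcal H$ has a set of $6\cdot6\cdot12=432$ seeds for each matrix.

### 5.2 Dense Blocks

**Lemma 6.** $\sigma\ge3\rho/(\rho+2)$.

*Proof.* Let $1\le h\le m/2$. Let $S$ consist of the words of length $m$ in which every letter after the $h$-th $d$-letter, if there is one, belongs to $J$. Then
$$|S|\ge\binom m{h-1}6^{h-1}9^{m-h+1}.$$

For $x\in S\setminus J^m$, consider its last letter outside $J$. Fewer than $h$ $d$-letters precede it, so any change of this letter keeps the word in $S$. Applying the derivations of Section 5.1 at this position shows that $J^m$ is a set of seeds for $U$ and for $V$.

Replacing an $e$-letter by an $s$-letter of the same triple also keeps a word in $S$. So the words without $e$-letters are seeds for $W$. Their number is at most
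$$6^m\sum_{j\le h}\binom mj\le6^m\exp\big(mH(h/m)\big),$$
where $H$ is binary entropy in natural units.

Use $S\times S\times S$ as a block of $\mathcal H$, and let $m\to\infty$ with $h/m\to\pi:=6^{1-\rho}<1/2$. With $\Lambda=(1-\pi)\ln(3/2)$, we obtain
$$\sigma\ge\frac{3\,(H(\pi)+\ln6+\Lambda)}{H(\pi)+3\ln6}.$$

The equation for $\rho$ says that $1-\pi=\pi(3/2)^{1+\rho/2}$. Hence $H(\pi)=(\rho-1)\ln6-(1+\rho/2)\Lambda$. The numerator is therefore $3\rho(\ln6-\Lambda/2)$, and the denominator is $(\rho+2)(\ln6-\Lambda/2)$. ∎

### 5.3 No Block Is Denser

We bound the number of seeds from below by a rank, as is done in bootstrap percolation [17].

The triples are the only dependent sets of three rows of $W$. To see this, note from (4) that a dependency containing $d_{ij}$ must contain $d_{il}$. The combination of these two rows that cancels $C_{ii}$ has four nonzero entries, while every row has at most three. Among the $e$- and $s$-rows, different triples have disjoint supports.

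Define a $15\times12$ matrix $\widetilde W$ as follows. The rows $d_{ij},s_{ij}$ are distinct unit vectors, and the row $e_{ij}$ is minus the sum of the rows $s_{ij}$ and $s_{ji}$.

By Lemma 1(i), every derivation step in a power of $\mathcal H$ remains valid when all factors $W$ are replaced by $\widetilde W$. So the number of seeds of a block is at least its rank after this replacement.

For nonnegative weights $f$ on the rows of a matrix $X$, let $\|f\|_X$ be the largest total weight of an independent set of rows. Put $\theta=\rho/(\rho+2)<1/2$.

**Lemma 7.** *For all nonnegative weights $f,g,w$ on the 15 letters,*
$$\sum_x(f_xg_xw_x)^\theta\le\big(\|f\|_U\,\|g\|_V\,\|w\|_{\widetilde W}\big)^\theta .\tag{5}$$

*Proof.* We may assume that the three norms equal 1. Put $v=(f+g)/2$, so that $f_xg_x\le v_x^2$. Let $\alpha=3^{1/\rho}/\sqrt6\approx0.8013$. We use $2\theta/(1-\theta)=\rho$ and
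$$\alpha^{2\theta}=3^{1-2\theta}2^{-\theta},\qquad(2\alpha)^\rho\approx2.1562,\qquad(3\alpha)^\rho=3(3/2)^{\rho/2}\approx4.1740 .$$

**Step 1: eliminating $w$.** On a triple $T$, number the letters so that $v_1\ge v_2\ge v_3$, and put
$$\nu_T(v)=\max\{\alpha(v_1+v_2+v_3),\ v_1+(2\alpha-1)(v_2+v_3)\}.$$
This function of $v$ is convex, monotone and positively homogeneous. Let $w_T$ be the sum of the two largest values of $w$ on $T$, and put $y_x=v_x^{2\theta}$. We claim that
$$\sum_{x\in T}y_xw_x^\theta\le\nu_T(v)^{2\theta}\,w_T^\theta .\tag{6}$$
We may assume $y:=y_1+y_2+y_3>0$.

If $y_1\le y_2+y_3$, then each $y_x/y$ is at most $1/2$, so $\sum(y_x/y)w_x\le w_T/2$. By concavity, the left side of (6) is at most
$$y\,(w_T/2)^\theta\le3^{1-2\theta}2^{-\theta}(v_1+v_2+v_3)^{2\theta}w_T^\theta,$$
as required.

Otherwise $u:=v_2+v_3<v_1$, because $u^{2\theta}\le y_2+y_3$. We also have $y_2+y_3\le2^{1-2\theta}u^{2\theta}$ and $w_1+\max(w_2,w_3)\le w_T$. By Hölder's inequality, the left side of (6) is at most
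$$(v_1^\rho+2^{1-\rho/2}u^\rho)^{1-\theta}\,w_T^\theta .$$
It remains to check that $(v_1^\rho+2^{1-\rho/2}u^\rho)^{1/\rho}\le v_1+(2\alpha-1)u$. The left side is convex in $u$. The inequality holds at $u=0$, and it holds at $u=v_1$ because $1+2^{1-\rho/2}<2.14<(2\alpha)^\rho$. This proves (6).

Let $\hat v\in\mathbb R^9$ consist of the six values of $v$ on the $d$-letters and the three numbers $\nu_T(v)$. The six values of $w$ on the $d$-letters and the three numbers $w_T$ sum to $\|w\|_{\widetilde W}=1$. By (6) and Hölder's inequality, it suffices to show that $\|\hat v\|_\rho\le1$.

**Step 2: reduction to sets.** The greedy algorithm gives $\|f\|_U=\int_0^\infty\operatorname{rank}_U\{x:f_x>z\}\,dz$. So $f$ is a convex combination of vectors $\mathbf 1_F/\operatorname{rank}_UF$. Likewise, $g$ is a convex combination of vectors $\mathbf 1_G/\operatorname{rank}_VG$.

Let $\phi(F)$ and $\psi(G)$ be the images of these vectors under $v\mapsto\hat v$. By convexity, it suffices to prove
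$$\|\phi(F)+\psi(G)\|_\rho\le2\tag{7}$$
for all nonempty sets $F,G$ of letters.

**Step 3: ranks in $U$ and $V$.** Let $Z$ be the span of the three $e$-rows of $U$. Modulo $Z$, the other twelve rows lie in three independent directions, with classes $\{d_{ij},d_{ji},s_{il},s_{jl}\}$. The four rows of each class are independent.

Suppose $F$ meets $c$ classes and its span meets $Z$ in dimension $z$. Then $F$ has rank $z+c$, and $|F|\le z+c(z+1)$. Thus sets of rank $1,\dots,6$ have at most $1,3,5,8,11,15$ letters, respectively.

The triple $T_{ij}$ has rank 3. Its span contains exactly two further rows: $d_{il},d_{jl}$ in $U$, and $d_{ij},d_{ji}$ in $V$. These two pairs are disjoint. Any two triples together have rank 6.

A set of rank 4 that contains a triple has at most 7 letters. Indeed, modulo the span of $T_{12}$, and with $(\xi_1,\xi_2,\xi_3)=(a_1^2,a_3^1,a_3^2)$, the other ten rows of $U$ are
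$$\xi_1,\ -\xi_1,\ \xi_2,\ \xi_2,\ \xi_3,\ \xi_3,\ \xi_2+\xi_3,\ \xi_2+\xi_3,\ \xi_1+\xi_2,\ \xi_3-\xi_1 .$$
No three of these are proportional.

Let $n_2$ and $n_3$ count the triples that meet $F$ in exactly two and three letters. The function $\nu_T$ takes the values $1,2\alpha,3\alpha$ on indicators of one, two and three letters. Hence
$$(\operatorname{rank}_UF)^\rho\,\|\phi(F)\|_\rho^\rho\le|F|+0.157\,n_2+1.175\,n_3 .\tag{8}$$

Call $F$ *exceptional* if it has rank $q\in\{2,3\}$ and contains $q$ letters of one triple. For other sets of rank at most 5, the facts above give:

| rank $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| upper bound on (8) | 1 | 3 | 5.32 | 8.49 | 12.49 |
| lower bound on $q^\rho$ | 1 | 3.09 | 5.98 | 9.56 | 13.76 |

For rank 6, the left side of (8) is at most $6+3(3\alpha)^\rho=6^\rho$. So every non-exceptional set has $\|\phi(F)\|_\rho\le1$, and this improves to $0.95$ in ranks 3, 4 and 5.

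For an exceptional set, $\phi(F)$ has the entry $\alpha$ at its triple. Apart from this, it has at most one entry $1/2$ in rank 2, and at most two entries $1/3$ in rank 3. These entries belong to $d$-letters in the span of the triple. In both cases $\|\phi(F)\|_\rho\le1.02$. By the exchange, the same statements hold for $\psi(G)$.

**Step 4: proof of (7).** If neither set is exceptional, (7) is the triangle inequality. By symmetry, assume $F$ is exceptional. The triangle inequality still suffices when $G$ is non-exceptional of rank 3, 4 or 5.

The following table bounds $\|\phi(F)+\psi(G)\|_\rho^\rho$ in the remaining cases.

| $G$ | $\phi(F)\le(\alpha,\frac12)$ | $\phi(F)\le(\alpha,\frac13,\frac13)$ |
|---|---|---|
| rank 1: $\psi=(1)$ | 2.94 | 2.95 |
| non-exceptional of rank 2: $\psi\le(\frac12,\frac12,\frac12)$ | 2.86 | 3.03 |
| rank 6: three entries $\le\frac\alpha2$, six entries $\le\frac16$ | 2.59 | 2.67 |
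| exceptional, same triple | 2.82 | 2.83 |
| exceptional, different triple | 2.43 | 2.43 |

In the first three rows we align both vectors in decreasing order, which maximizes the sum because $z^\rho$ is convex. For example, the largest entry comes from $(\alpha+\frac12)^\rho+2(\frac56)^\rho$.

In the fourth row, the $d$-entries of the two vectors have disjoint supports, by Step 3. In the fifth row, the triangle inequality on the $d$-entries gives the bound $2\alpha^\rho+2(\frac23)^\rho$.

Every entry is less than $3.09<2^\rho$. This proves (7) and the lemma. ∎

**Lemma 8.** $\sigma\le3\rho/(\rho+2)$.

*Proof.* Inequality (5) is preserved when the three matrices are permuted. It is also preserved by Kronecker products, by the usual argument for Loomis–Whitney inequalities.

In detail, let $f$ be a weight on the rows of $X\otimes X'$, and put $\bar f_x=\|f_{x,\cdot}\|_{X'}$. Then $\|\bar f\|_X\le\|f\|_{X\otimes X'}$, because the rows $X_x\otimes X'_{x'}$ with $x\in I$ and $x'\in I_x$ are independent whenever $I$ and all $I_x$ are independent. Apply (5) first to the inner index and then to the outer index.

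So (5) holds for every power of $\mathcal H$, with $W$ replaced by $\widetilde W$. Take all three weights to be the indicator of a block $S$. Each norm is then a rank, and hence is at most $r(S)$. Therefore $|S|\le r(S)^{3\theta}$. ∎

### 5.4 Keeping the IO of Plain Recursion

*Proof of Theorem 2.* Section 5.1 and Lemmas 6 and 8 give $\lambda$ and $\sigma$. It remains to construct the implementation. Plain recursion suffices for bounded $M$, so let $M$ be large.

For a sufficiently large constant $K$, take the largest integers $k_1,k_2$ with $432^{k_1}\le M/K$ and $324^{k_2}\le M/K$. Then $k_1\le k_2\le k$.

Run plain depth-first recursion until $k_1$ levels remain. Solve each remaining subproblem by Algorithm 1, using the whole alphabet as the block, with its 432 seeds. Since $324<432$, the costs in Steps 1 and 3 form geometric series. A subproblem therefore takes at most $5\cdot3375^{k_1}+O(432^{k_1})$ operations and $O(432^{k_1})$ cells.

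The upper levels take $O(3375^{k-k_1}324^{k_1})$ operations. Since $\log_{432}3375>1.338$,
$$\mathrm{AR}\le5N+O\big(N(432/3375)^{k_1}\big)\le(5+O(M^{-0.338}))N .$$

A subproblem with $k_2$ levels uses $O(324^{k_2}+432^{k_1})$ cells, so it runs entirely in fast memory. Hence
$$\mathrm{IO}=O(3375^{k-k_2}324^{k_2})=O(NM^{1-\omega_0/2}).\qquad∎$$

## References

[1] P. Wu, H. Jiang, Z. Shao and J. Xu. Matrix multiplication with less arithmetic complexity and IO complexity. arXiv:2203.16053, 2022.

[2] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13, 1969.

[3] M. Cenk and M. A. Hasan. On the arithmetic complexity of Strassen-like matrix multiplications. *Journal of Symbolic Computation* 80, 2017.

[4] E. Karstadt and O. Schwartz. Matrix multiplication, a little faster. *Journal of the ACM* 67(1), 2020.

[5] G. Beniamini and O. Schwartz. Faster matrix multiplication via sparse decomposition. *SPAA*, 2019.

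[6] J. Alman and H. Yu. Improving the leading constant of matrix multiplication. arXiv:2410.20538, 2024.

[7] G. Sidebottom. 51 additions per recursive step for rank-23 3×3 matrix multiplication, machine-checked over arbitrary rings. arXiv:2611.12907, 2026.

[8] G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Graph expansion and communication costs of fast matrix multiplication. *Journal of the ACM* 59(6), 2013.

[9] G. Bilardi and L. De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. *WADS*, 2017.

[10] E. Solomonik, J. Demmel and T. Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. arXiv:1707.04618, 2017.

[11] C. Ju, Y. Zhang and E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834, 2021.

[12] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

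[13] J. E. Hopcroft and L. R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication. *SIAM Journal on Applied Mathematics* 20, 1971.

[14] J. Hopcroft and J. Musinski. Duality applied to the complexity of matrix multiplication and other bilinear forms. *SIAM Journal on Computing* 2, 1973.

[15] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

[16] A. V. Chashkin. On the complexity of Boolean matrices, graphs, and the Boolean functions corresponding to them. *Discrete Mathematics and Applications* 4, 1994.

[17] J. Balogh, B. Bollobás, R. Morris and O. Riordan. Linear algebra and bootstrap percolation. *Journal of Combinatorial Theory, Series A* 119, 2012.
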